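\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{Finding the Closest Bosonic Gaussian State\\ from a Near-Optimal Number of Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

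\begin{abstract}
In agnostic tomography of pure bosonic Gaussian states, a learner receives copies of an unrestricted $n$-mode state and must name a pure Gaussian state whose fidelity with it is within $\eps$ of the best possible. Arulandu, Chen, Chen, Li and Ma solved this task with $(n+1)^{\poly(1/\eps)}\poly(\log\log E)$ copies, where $E$ bounds the energy of an optimal Gaussian state.

We show that $O(n^2/\eps+\log(1/\eps)/\eps^2)$ copies suffice, with no assumption on the fidelity or the energy, and that $\Omega(n^2/\eps+1/\eps^2)$ copies are necessary. Thus for $\eps\gtrsim(\log n)/n^2$ the copy complexity is $\Theta(n^2/\eps)$, the same as when the input is exactly Gaussian. A second protocol runs in time $(2\tau/\eps)^{O(1/\tau)}\poly(n,\log\log E)$ when the best fidelity is at least $\tau\ge\eps$. This is polynomial in both $n$ and $1/\eps$ at every constant fidelity, and is $2^{O(1/\eps)}\poly(n,\log\log E)$ in general.

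Both protocols use collective measurements. They grow a set of copies by repeated symmetry tests, and we prove that the growth loses an amount of fidelity that does not depend on the number of modes.
\end{abstract}

\section{Introduction}

Gaussian states are the standard first description of a bosonic system. They are easy to prepare in the laboratory, they form the variational family of bosonic mean-field theory, and on $n$ modes they have only $O(n^2)$ parameters. An actual state departs from this description because of noise or interactions, or by design. One would then like to extract its best Gaussian approximation from experimental data, without modeling the departure.

Let $\cG$ be the set of pure $n$-mode Gaussian states. For an unknown $n$-mode state $\rho$, write
\[
 F(g)=\bra g\rho\ket g,\qquad F^*=\sup_{g\in\cG}F(g),\qquad \opt=1-F^* .
\]
\emph{Agnostic tomography} asks for a classical description of some $\hat g\in\cG$ with $1-F(\hat g)\le\opt+\eps$.

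Arulandu, Chen, Chen, Li and Ma~\cite{ACCLM} gave the first protocols for this task. Their main theorem covers every value of $\opt$. Given a bound $E$ on the energy of an optimal Gaussian state, it uses $(n+1)^{\poly(1/\eps)}\poly(\log\log E)$ copies, and its runtime has a further factor $\exp(\exp(\poly(1/\eps)))$. They obtain bounds polynomial in $n$ and $1/\eps$ when $\opt$ is below a small universal constant. By comparison, when $\rho$ is itself in $\cG$, the copy complexity is $\Theta(n^2/\eps)$ at any energy~\cite{CFG,CGYZ}. We ask how much it really costs to drop the promise.

\subsection{Results}

Our main result determines the copy complexity, up to one logarithm in a term that does not involve $n$.

\begin{theorem}[Copy complexity (informal, see Theorems~\ref{thm:main} and~\ref{thm:lower})]\label{thm:intro1}
For every $n$-mode state $\rho$, a pure Gaussian state with infidelity at most $\opt+\eps$ can be found with probability $0.99$ from
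\[
 O\!\left(\frac{n^2}{\eps}+\frac{\log(1/\eps)}{\eps^2}\right)
\]
copies. No bound on $\opt$ or on any energy is needed. Every protocol for this task uses $\Omega(n^2/\eps+1/\eps^2)$ copies.
\end{theorem}

\noindent The price of agnostic learning is therefore additive and independent of the system size. The two bounds agree up to constants when $\eps\gtrsim(\log n)/n^2$. For smaller $\eps$ they differ by at most a factor $O(\log(1/\eps))$, and we leave that gap open.

We claim no runtime bound for Theorem~\ref{thm:intro1}. Indeed, time $\poly(n,1/\eps)$ is ruled out in~\cite{ACCLM} unless $\mathrm{NP}\subseteq\mathrm{BQP}$. Our second result shows that this obstruction requires the fidelity to tend to zero.

\begin{theorem}[Runtime (informal, see Theorem~\ref{thm:time})]\label{thm:intro2}
Suppose that $F^*\ge\tau\ge\eps$ and that an optimal Gaussian state has energy at most $E$. Then infidelity $\opt+\eps$ can be reached with probability $0.99$ using
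\[
 (2\tau/\eps)^{O(1/\tau)}\,\poly(n,\log\log E)
\]
copies and time. With no promise on $F^*$, the cost is $2^{O(1/\eps)}\poly(n,\log\log E)$.
\end{theorem}

\noindent Thus fully polynomial learning extends from small $\opt$ to $\opt$ below any fixed constant less than $1$. The exponent $1/\tau$ appears to be nearly the right one. The reduction in~\cite[Section~6]{ACCLM} encodes an $n$-vertex clique instance with $\tau=\Omega(1/n)$ and $\eps=\Theta(n^{-5})$. An exponent $o(1/(\tau\log(1/\tau)))$ would therefore compute clique numbers in time $2^{o(n)}$ on the same hardware.

Both theorems use joint measurements on many copies, whereas~\cite{ACCLM} measures one copy at a time. Theorem~\ref{thm:intro2} needs qubits and qubit-controlled beam splitters, in addition to Gaussian operations and photon detection.

\subsection{Our Techniques}

The protocols of~\cite{ACCLM} form classical estimates and then optimize over them. We optimize first, while the data are still quantum, and estimate parameters only at the end. There are three steps: \emph{seed} a small set of copies, called a core; \emph{grow} the core; and \emph{read out} a Gaussian state from it. Only the readout incurs an error that depends on $n$.

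\paragraph{Growth.}
A tensor power of a Gaussian state is invariant under a group of rotations that mix the copies. We test whether the core together with a fresh copy has this invariance, and keep the fresh copy only if it does. For a large core, the acceptance probability $a$ is essentially a lower bound on the expected fidelity of the readout. A failed test disturbs the core, so one may worry that $a$ decays. We show that $a-12/(k+1)$ is a submartingale, where $k$ is the size of the core. The reason is a sign pattern in a family of Gegenbauer values: those of order $1/k$ are negative and help us, and the rest are $O(1/k^2)$. So a seed of size about $1/\eps$ can be grown to any size at a cost of only $O(\eps)$.

\paragraph{Seeding.}
Postselecting on the symmetry test gives a good seed, but succeeds with exponentially small probability. For Theorem~\ref{thm:intro1} we instead run an operator version of exponential weights over \emph{subsets of the copies}. No net over $\cG$ appears, so neither $n$ nor the energy enters. For Theorem~\ref{thm:intro2} we do postselect, one copy at a time. The submartingale shows that no core accepts with probability above $F^*+12/(k+1)$. This sharp ceiling lets us amplify each step almost to certainty without distorting the state.

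\subsection{Related work}

\paragraph{Agnostic tomography.}
The closest work is~\cite{ACCLM}. For small $\opt$ it uses $\widetilde O(n^2(1/\eps+\log\log E))$ copies. This is consistent with our $\Omega(1/\eps^2)$ bound, whose instances have $\opt\approx1/2$. For general $\opt$, one can also apply the observable selection theorem of Chen, O'Donnell, Pelecanos and Wright~\cite[Theorem~A.2]{COPW} to a net of energy-bounded Gaussian states. That gives $O(n^2\log(nE/\eps)/\eps^2)$ copies. Theorem~\ref{thm:intro1} separates the factors $n^2$ and $1/\eps^2$ and removes the energy. For product states, Bakshi et al.~\cite{BBK} gave an $n^{\poly(1/\eps)}$-time learner. Bao, Helsen and Nguyen~\cite{BHN} improved this to $2^{\widetilde O(\eps^{-8})}\poly(n)$, and also related many-copy symmetry tests to the optimal fidelity.

\paragraph{Learning and testing Gaussian states.}
Our readout is the covariant measurement that~\cite{CFG,CGYZ} introduced for exactly Gaussian inputs. The time-efficient protocol replaces it by the learner of~\cite{CMF}, which builds on~\cite{BMEM}. Invariance under rotations of the copies is the basis of recent Gaussianity testers~\cite{GWM,IOP,YPH,BCWW}.

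\paragraph{Algorithmic tools.}
Our reduction to pure inputs is a form of random purification~\cite{TWZ,PSTW}. Keeping copies that pass a symmetry test is familiar from streaming purification~\cite{CFL}. The seeding step combines exponential weights and online-to-batch conversion~\cite{CL} with the measurement of Beigi and Tomamichel~\cite{BT}, which is built from the derivative of the operator logarithm. A related telescoping over the number of copies appears in~\cite{COPW}. We also use singular value amplification~\cite{GSLW} and the de Finetti argument of~\cite{CKMR}.

\section{Preliminaries}

We write $C$ for a sufficiently large universal constant and $[k]=\{1,\dots,k\}$. Logarithms are natural, and identity tensor factors are omitted.

\subsection{Bosonic quantum systems}

\paragraph{Gaussian states.}
The $n$-mode Hilbert space is $\cH=L^2(\R^n)$. Up to a phase, each $g\in\cG$ has a unique expression
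\begin{equation}\label{eq:gauss}
 g(x)=\det(Y/\pi)^{1/4}\exp\bigl(-\tfrac12(x-q)^\top Y(x-q)+\mathrm i\,x^\top Xx+\mathrm i\,p^\top x\bigr),
\end{equation}
where $p,q\in\R^n$, the matrices $X,Y$ are real symmetric, and $Y\succ0$. We give $\cG$ the measure $dg=(\det Y)^{-n-1}dX\,dY\,dp\,dq$. Gaussian states span a dense subspace, so $F^*>0$. For a known $g$, undoing its preparation and testing for vacuum succeeds with probability $F(g)$. Hence $O(\eps^{-2}\log(1/\delta))$ copies estimate $F(g)$ within $\eps$, except with probability $\delta$.

Covariance matrices are normalized so that the vacuum has $V=I$. A Gaussian state has purity $(\det V)^{-1/2}$ and energy at least $\tr V/4$. If it is pure, then $V$ and $V^{-1}$ have the same spectrum. In that case the displacement $D_u$ by $u\in\R^{2n}$ satisfies $|\bra gD_u\ket g|^2=\exp(-u^\top V^{-1}u/2)$.

\paragraph{Rotations of the copies.}
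For a finite set $S$ of copies, let $O_S$ be the group of orthogonal maps of $\R^S$ that fix the all-ones vector $\mathbf 1$. It acts on $\cH^{\otimes S}=L^2(\R^{S\times n})$ by the passive Gaussian unitaries $(U_Rf)(x)=f(R^{-1}x)$. Let $\Pi_S$ be the projection onto its invariant vectors. By~\eqref{eq:gauss}, $g^{\otimes S}$ depends only on $\sum_ix_i$ and $\sum_ix_ix_i^\top$, so it lies in $\ran\Pi_S$.

We need the resolution of the identity behind the covariant measurements of~\cite{CFG,CGYZ}, in the following form.

\begin{lemma}\label{lem:res}
For $k\ge2n+2$ there are constants $d_k>0$ with
\[
 \Pi_{[k]}=d_k\int_\cG\proj g^{\otimes k}\,dg .
\]
Set $r_k=d_k/d_{k+1}$ for $k\ge2n+2$, and $r_k=0$ otherwise. Then $0\le1-r_k\le6n^2/(k+1)$ for all $k\ge0$.
\end{lemma}

\noindent Appendix~\ref{app:res} contains a direct proof.

\subsection{Reduction to pure inputs}

A \emph{labeled copy} is a register $\cH\otimes\cL$, consisting of a system and a label. Fix a purification $\psi\in\cH\otimes\cL$ of $\rho$. Call a protocol on $J$ labeled copies \emph{admissible} if each of its POVM elements has the form
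\[
 \sum_{\pi\in\mathfrak S_J}X_\pi\otimes\pi_\cL .
\]
Here $\pi_\cL$ permutes the labels, and the $X_\pi$ are bounded operators on $\cH^{\otimes J}$ that do not depend on $\cL$. Such expressions form a $C^*$-algebra. In particular they are closed under products, adjoints, norm-convergent integrals, and inversion of strictly positive elements.

\begin{lemma}\label{lem:labels}
The output distribution of an admissible protocol on $\psi^{\otimes J}$ can be sampled using $J$ copies of $\rho$.
\end{lemma}
\begin{proof}
Take labels of dimension $J$, apply the isometry
\begin{equation}\label{eq:iso}
 v\longmapsto\frac1{\sqrt{J!}}\sum_{\pi\in\mathfrak S_J}\pi_\cH v\otimes\pi_\cL\ket{1,2,\dots,J}
\end{equation}
to $\rho^{\otimes J}$, and run the protocol. The state produced by~\eqref{eq:iso} has marginal $\rho^{\otimes J}$ on the systems, and is supported on vectors fixed by every $\pi_\cH\otimes\pi_\cL$. The same is true of $\psi^{\otimes J}$. Any state $\omega$ with these two properties satisfies
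\[
 \tr[(X\otimes\pi_\cL)\omega]=\tr[(X\pi_\cH^{-1}\otimes I)\omega]=\tr[X\pi_\cH^{-1}\rho^{\otimes J}],
\]
so the output distributions agree.
\end{proof}

We therefore analyze our protocols on copies of $\psi$. Let $\Sigma_S$ be the average of all permutations of the labels in $S$, and define the projection
\[
 P_S=\Pi_S\otimes\Sigma_S .
\]
Then $P_S=I$ for $|S|\le1$, and $P_{S'}\preceq P_S$ for $S\subseteq S'$. For $g\in\cG$ with $F(g)>0$, let $\chi$ be the normalization of $(\bra g\otimes I)\psi$ and let $\gamma=\proj g\otimes\proj\chi$. Writing $\gamma_i$ for $\gamma$ acting on copy $i$, we have
\begin{equation}\label{eq:gamma}
 \bra\psi\gamma\ket\psi=F(g),\qquad P_S\succeq\prod_{i\in S}\gamma_i .
\end{equation}

\section{Growing a core}\label{sec:growth}

A \emph{core} of size $k\ge0$ is a set $S$ of $k$ labeled copies, together with their joint state $\sigma$ conditioned on all outcomes seen so far. An untouched copy is \emph{fresh}; it is in the state $\psi$. We abbreviate $S\cup\{i\}$ to $Si$. For a fresh copy $i$, define the \emph{acceptance probability} and the \emph{deficit} of the core by
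\[
 a=\tr\bigl[P_{Si}(\sigma\otimes\proj\psi)\bigr],\qquad \Delta=F^*+c_k-a,\qquad\text{where } c_k=\frac{12}{k+1}.
\]
We use two operations on cores.
\begin{itemize}
\item A \emph{growth round} measures $\{P_{Si},I-P_{Si}\}$ for a fresh copy $i$. On the first outcome, $i$ joins the core. On the second, $i$ is discarded.
\item The \emph{readout} measures the systems of the core with the POVM $\{d_k\proj g^{\otimes k}dg,\ I-\Pi_S\}$ and returns the outcome $\hat g$. It returns the vacuum on the last outcome, and also when $k\le2n+1$.
\end{itemize}

\begin{lemma}\label{lem:readout}
The readout satisfies $\E F(\hat g)\ge r_ka$. In particular, $r_ka\le F^*$.
\end{lemma}
\begin{proof}
We may assume $k\ge2n+2$. By Lemma~\ref{lem:res} and $\Pi_{Si}\succeq P_{Si}$,
\[
 \E F(\hat g)\ge d_k\int\tr\bigl[\proj g^{\otimes k}\sigma\bigr]F(g)\,dg=r_k\tr\bigl[\Pi_{Si}(\sigma\otimes\proj\psi)\bigr]\ge r_ka.\qedhere
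\]
\end{proof}

\subsection{A one-sided bound for the swap}

Two consecutive growth rounds are related by the swap of two fresh copies. The relevant compression of this swap can have norm of order $1/k$, but its positive part is much smaller.

\begin{lemma}\label{lem:swap}
Let $|S|=k\ge1$, and let $T$ swap two labeled copies $i,j\notin S$. Every $v\in\ran(P_{Si}-P_{Sij})$ satisfies
\[
 \langle v,Tv\rangle\le\frac4{(k+1)^2}\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Put $x=-1/(k+1)$. We have $P_{Si}TP_{Si}=A\otimes B$, where $A=\Pi_{Si}T_\cH\Pi_{Si}$ and $B=\Sigma_{Si}T_\cL\Sigma_{Si}$.

\emph{The labels.} A fraction $1/(k+2)$ of the permutations of $Sij$ fix $j$. The others form the double coset of the transposition. Hence
\[
 \Sigma_{Sij}=\tfrac1{k+2}\Sigma_{Si}+\tfrac{k+1}{k+2}B .
\]
So $B$ equals $1$ on $\ran\Sigma_{Sij}$ and equals $x$ on $\ran(\Sigma_{Si}-\Sigma_{Sij})$.

\emph{The systems.} The group $O_{Sij}$ is the orthogonal group of $\mathbf 1^\perp\cong\R^{k+1}$. Its subgroup $O_{Si}$ is the stabilizer of the unit vector $z_j\propto e_j-\mathbf 1/(k+2)$. The transposition maps $z_j$ to the analogous vector $z_i$, and $\langle z_i,z_j\rangle=x$.

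Decompose $\cH^{\otimes Sij}$ into irreducible representations of the compact group $O_{Sij}$. We use the following standard facts about spherical harmonics~\cite{AH}. The irreducibles with a nonzero $O_{Si}$-fixed vector are the spaces of harmonics of degree $\ell=0,1,\dots$, and in each the fixed space is a line. On that line, $A$ acts by the normalized Gegenbauer value given by Laplace's formula,
\[
 G_\ell=\E\bigl(x+\mathrm i\sqrt{1-x^2}\,u\bigr)^\ell ,
\]
where $u$ is one coordinate of a uniform unit vector in $\R^k$. The degree $\ell=0$ corresponds exactly to $\ran\Pi_{Sij}$.

We have $\E u^2=1/k$, $\E u^4=3/(k(k+2))$ and $1-x^2=k(k+2)x^2$. Therefore
\[
 G_0=1,\qquad G_1=G_2=x,\qquad G_3=\frac{3k+5}{(k+1)^3}.
\]
Since $x^2+(1-x^2)u^2\le1$, every $\ell\ge4$ satisfies
\[
 |G_\ell|\le\E\bigl(x^2+(1-x^2)u^2\bigr)^2=\frac{1+2(k+2)+3k(k+2)}{(k+1)^4}=\frac{3k+5}{(k+1)^3}.
\]
Thus $|G_\ell|\le4x^2$ for all $\ell\ge3$.

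On $\ran(P_{Si}-P_{Sij})$, the eigenvalues of $A\otimes B$ are among $G_\ell$ for $\ell\ge1$ and $xG_\ell$ for $\ell\ge0$. Since $-1<x<0$, each is at most $4x^2$.
\end{proof}

\subsection{The deficit is a nonnegative supermartingale}

\begin{lemma}\label{lem:drift}
If a growth round takes a core with deficit $\Delta$ to one with deficit $\Delta'$, then $\E\Delta'\le\Delta$.
\end{lemma}
\begin{proof}
If $k=0$ the round always accepts, and $\Delta'\le F^*+6\le\Delta$. Let $k\ge1$. Both sides are affine in $\sigma$, so we may take $\sigma=\proj\Psi$. Let $i,j$ be the next two fresh copies and put
\[
 \Xi=\Psi\otimes\psi\otimes\psi,\qquad w=P_{Sij}\Xi,\qquad v=(P_{Si}-P_{Sij})\Xi .
\]
Then $a=\|w\|^2+\|v\|^2$. The expectation of the new acceptance probability $a'$ is the probability that a second round accepts $j$:
\[
 \E a'=\|w\|^2+\|P_{Sj}(I-P_{Si})\Xi\|^2 .
\]
Because the fresh copies are pure, $T\Xi=\Xi$. Also $Tw=w$, so $P_{Sj}\Xi=TP_{Si}\Xi=w+Tv$. On the other hand, $P_{Sj}P_{Si}\Xi=w+P_{Sj}v$. Since $Tv\in\ran P_{Sj}$, Lemma~\ref{lem:swap} gives
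\[
 \|P_{Sj}(I-P_{Si})\Xi\|^2=\|Tv-P_{Sj}v\|^2\ge\|v\|^2-2\langle v,Tv\rangle\ge\Bigl(1-\frac8{(k+1)^2}\Bigr)\|v\|^2 .
\]
Hence $\E a'\ge a-8a/(k+1)^2$. The size increases with probability $a$, so the term $c_k$ decreases in expectation by
\[
 \frac{12a}{(k+1)(k+2)}\ge\frac{8a}{(k+1)^2}.\qedhere
\]
\end{proof}

Write $k_m,a_m,\Delta_m$ for the size, acceptance probability and deficit after $m$ rounds. Letting the process run for a long time removes the dependence on $n$ from the bound $r_ka\le F^*$.

\begin{corollary}\label{cor:ceiling}
Every core of size $k$ satisfies $a\le F^*+12/(k+1)$. That is, $\Delta\ge0$.
\end{corollary}
\begin{proof}
Grow the core for $M$ rounds. By Lemmas~\ref{lem:readout} and~\ref{lem:res}, $a_m\le F^*+6n^2a_m/(k_m+1)$. Lemma~\ref{lem:drift} then gives
\[
 M\Delta_0\ge\sum_{m<M}\E\Delta_m\ge-6n^2\,\E\sum_{m<M}\frac{a_m}{k_m+1}.
\]
The last expectation equals the expected sum of $1/(k_m+1)$ over the accepting rounds. The sizes at those rounds are distinct, so it is at most $\log(eM)$. Divide by $M$ and let $M\to\infty$.
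\end{proof}

\begin{proposition}\label{prop:growth}
Start from a random core with $\E\Delta_0\le\xi$, perform $M\ge1$ growth rounds, and read out $\hat g$. Then, for every integer $K\ge1$,
\[
 \E[F^*-F(\hat g)]\le3\xi+\frac{12n^2}M,\qquad \Pr[k_M<K]\le\frac2{F^*}\Bigl(\xi+\frac KM\Bigr).
\]
\end{proposition}
\begin{proof}
Let $\mathcal E_m$ be the event that $\Delta_i\le F^*/2$ for all $i<m$. By Lemma~\ref{lem:drift} and Corollary~\ref{cor:ceiling}, $(\Delta_m)$ is a nonnegative supermartingale. The maximal inequality gives
\begin{equation}\label{eq:ville}
 \Pr[\mathcal E_M^c]\le2\xi/F^* .
\end{equation}
The event $\mathcal E_{m+1}$ is determined after $m$ rounds, and on it $a_m\ge F^*/2$. So for $z\in[0,1]$,
\[
 \E\bigl[1_{\mathcal E_{m+1}}z^{k_{m+1}}\bigr]\le\bigl(1-(1-z)F^*/2\bigr)\,\E\bigl[1_{\mathcal E_m}z^{k_m}\bigr].
\]
Iterating and integrating over $z$ yields
\begin{equation}\label{eq:inverse}
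 \E\frac{1_{\mathcal E_M}}{k_M+1}\le\int_0^1\bigl(1-(1-z)F^*/2\bigr)^Mdz\le\frac2{F^*M}.
\end{equation}
The bound on $\Pr[k_M<K]$ follows from~\eqref{eq:ville}, \eqref{eq:inverse} and Markov's inequality.

By Lemma~\ref{lem:readout}, the expected loss given the history is at most
\[
 F^*-r_{k_M}a_M=F^*(1-r_{k_M})+r_{k_M}(F^*-a_M)\le F^*(1-r_{k_M})+\Delta_M .
\]
Bound $1-r_{k_M}$ by $6n^2/(k_M+1)$ on $\mathcal E_M$, and by $1$ elsewhere. Taking expectations gives $12n^2/M+2\xi+\xi$.
\end{proof}

\section{Agnostic learning from few copies}\label{sec:copies}

\subsection{Seeding by exponential weights}

It remains to produce a core with small expected deficit. Fix an integer $N\ge1$ and a rate $0<t\le1/24$, so that $tc_k\le1/2$ for all $k$. Define positive weights recursively by $w_0(\varnothing)=1$ and, for $S\subseteq[j]$,
\[
 w_{j+1}(S)=(1-tc_{|S|})\,w_j(S),\qquad w_{j+1}(S\cup\{j+1\})=t\,w_j(S).
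\]
Let $Z_j=\sum_{S\subseteq[j]}w_j(S)P_S$. Then $Z_0=I$, and the empty set shows that $Z_j\succeq2^{-j}I$. The weights are chosen so that
\begin{equation}\label{eq:increment}
 Z_{j+1}-Z_j=t\sum_{S\subseteq[j]}w_j(S)\bigl(P_{S\cup\{j+1\}}-c_{|S|}P_S\bigr).
\end{equation}

The \emph{seeding step} picks $j\in\{0,\dots,N-1\}$ uniformly. It measures the first $j$ copies with the Kraus operators
\[
 K_{S,s}=\sqrt{w_j(S)}\;P_S\,(Z_j+s)^{-1},\qquad S\subseteq[j],\quad s\in(0,\infty),
\]
and keeps the copies in $S$ as the core. This is a valid measurement, because
\[
 \sum_S\int_0^\infty K_{S,s}^\dagger K_{S,s}\,ds=\int_0^\infty Z_j(Z_j+s)^{-2}ds=I .
\]

\begin{proposition}\label{prop:seed}
The core produced by the seeding step satisfies
\[
 \E\Delta\le\frac{tF^*}2+\frac{25\log(eN)}{tNF^*}.
\]
\end{proposition}
\begin{proof}
Write $\langle\cdot\rangle$ for expectation in $\psi^{\otimes N}$.

\emph{Telescoping.} Fix $j$, and put $R=(Z_j+s)^{-1}$, $R'=(Z_{j+1}+s)^{-1}$ and $D=Z_{j+1}-Z_j$. Use copy $j+1$ as the fresh copy in the definition of $a$. Since $P_SP_{S\cup\{j+1\}}P_S=P_{S\cup\{j+1\}}$, equation~\eqref{eq:increment} gives
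\[
 t\,\E[a-c_{|S|}\mid j]=\int_0^\infty\langle RDR\rangle\,ds .
\]
The resolvent identity gives $R-R'=RDR-RDR'DR\preceq RDR$. Also $\int_0^\infty(R-R')\,ds=\log Z_{j+1}-\log Z_j$. Summing over $j$, we obtain
\begin{equation}\label{eq:telescope}
 tN\,\E[a-c_{|S|}]\ge\langle\log Z_N\rangle .
\end{equation}

\emph{Comparison with one Gaussian state.} Fix $g\in\cG$ with $f=F(g)>0$. By~\eqref{eq:gamma} and operator monotonicity of the logarithm,
\[
 \langle\log Z_N\rangle\ge\Bigl\langle\log\sum_Sw_N(S)\prod_{i\in S}\gamma_i\Bigr\rangle=\E_A\log\sum_{S\subseteq A}w_N(S).
\]
Here $A\subseteq[N]$ is the joint outcome of the commuting projections $\gamma_i$. It contains each index independently with probability $f$.

Since $1-y\ge e^{-2y}$ on $[0,1/2]$,
\[
 w_N(S)\ge t^{|S|}\exp\Bigl(-2t\sum_{j<N}c_{|S\cap[j]|}\Bigr).
\]
Let $B$ contain each element of $A$ independently with probability $t/(1+t)$. Then $\Pr[B=S\mid A]=t^{|S|}/(1+t)^{|A|}$ for $S\subseteq A$. Jensen's inequality gives
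\[
 \langle\log Z_N\rangle\ge Nf\log(1+t)-2t\sum_{j<N}\E\,c_{|B\cap[j]|}.
\]
The variable $|B\cap[j]|$ is binomial with parameters $j$ and $\theta=ft/(1+t)$. Hence $\E\,c_{|B\cap[j]|}\le12/((j+1)\theta)$. Using $24(1+t)\le25$, we conclude that
\[
 \langle\log Z_N\rangle\ge Nf\Bigl(t-\frac{t^2}2\Bigr)-\frac{25\log(eN)}f .
\]
Substitute this into~\eqref{eq:telescope} and let $f\to F^*$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
For all $n\ge1$ and $0<\eps\le1/2$ there is a measurement on $O(n^2/\eps+\eps^{-2}\log(1/\eps))$ copies with the following property. For every $n$-mode state $\rho$, with probability at least $0.99$ it outputs $\hat g\in\cG$ with $1-F(\hat g)\le\opt+\eps$.
\end{theorem}
\begin{proof}
A \emph{run} at rate $t$ consists of the seeding step, $M$ growth rounds and the readout. A run is admissible, so by Lemma~\ref{lem:labels} it costs $N+M$ copies of $\rho$. By Propositions~\ref{prop:growth} and~\ref{prop:seed}, its output satisfies
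\begin{equation}\label{eq:run}
 \E[F^*-F(\hat g)]\le\frac32tF^*+\frac{75\log(eN)}{tNF^*}+\frac{12n^2}M .
\end{equation}
Let $\kappa=10^{-4}$, $N=\lceil C\eps^{-2}\log(1/\eps)\rceil$ and $M=\lceil Cn^2/\eps\rceil$. For large $C$, the last two terms of~\eqref{eq:run} sum to at most $\kappa\eps$ whenever $tF^*\ge\kappa\eps/2$. The best rate depends on $F^*$, so we make two runs.
\begin{enumerate}
\item Make a run at rate $t=\kappa$, with output $g_1$.
\item Using $O(\eps^{-2})$ copies, compute $\hat F$ with $|\hat F-F(g_1)|\le\eps/4$, except with probability $\kappa$. Set $\lambda=\max\{\hat F,\eps\}$.
\item Make a run at rate $t=\kappa\eps/\lambda\le\kappa$ on new copies, and return its output.
\end{enumerate}
If $F^*\le\eps$, every output is correct. Assume $F^*>\eps$. The first run has expected loss at most $\frac52\kappa F^*$. By Markov's inequality, $F(g_1)\ge F^*/2$ except with probability $5\kappa$. If this holds and the estimate is accurate, then $F^*/4\le\lambda\le2F^*$.

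In the second run we then have $\kappa\eps/2\le tF^*\le4\kappa\eps$. Its expected loss is at most $7\kappa\eps$, so its loss exceeds $\eps$ with probability at most $7\kappa$. The total failure probability is at most $13\kappa<0.01$.
\end{proof}

\noindent Repeating the protocol and keeping the candidate with the best estimated fidelity lowers the failure probability to $\delta$, at the cost of a factor $O(\log^2(1/\delta))$.

\section{Time-efficient agnostic learning}\label{sec:time}

We now keep the growth step and replace the seeding and the readout. The following operations have unit cost: gates on one or two qubits, qubit measurements, Gaussian unitaries on one or two modes, qubit-controlled passive unitaries on two modes, heterodyne measurement of a mode, and on--off photon detection. As in~\cite{ACCLM}, classical computation is counted in real arithmetic operations.

\subsection{Seeding by amplified postselection}

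Let $p_k=\|P_{[k]}\psi^{\otimes k}\|^2$ and $\Psi_k=P_{[k]}\psi^{\otimes k}/\sqrt{p_k}$. By~\eqref{eq:gamma}, $p_k\ge(F^*)^k$. We first show that one of the cores $\Psi_k$ is a good seed.

\begin{lemma}\label{lem:post}
Let $0<\xi\le F^*/3$ and $L=\lceil2000/\xi^2\rceil$. There is $k\in\{4,\dots,L\}$ such that $\Psi_k$ has deficit at most $\xi$ and
\begin{equation}\label{eq:product}
 \prod_{j<k}\Bigl(1+\frac{25}{(j+1)F^*}\Bigr)\le(F^*/\xi)^{C/F^*}.
\end{equation}
\end{lemma}
\begin{proof}
Let $h=\lceil25/F^*\rceil$, $\ell=\lceil36(F^*/\xi)^2\rceil$ and $K=2h\ell\le L$. For $k\le K$, the product in~\eqref{eq:product} is at most $\binom{K+h}h\le(e(1+2\ell))^h$. So~\eqref{eq:product} holds for all such $k$.

The core $\Psi_j$ has acceptance probability $p_{j+1}/p_j$. Let $\delta_j\ge0$ be its deficit. Then
\[
 (F^*)^K\le p_K=\prod_{j<K}(F^*+c_j-\delta_j)\le(F^*)^K\bigl(e(1+2\ell)\bigr)^h\exp\Bigl(-\sum_{j<K}\frac{\delta_j}{F^*+c_j}\Bigr).
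\]
The sum is therefore at most $h\log(e(1+2\ell))\le3h\sqrt\ell$. For the $h\ell$ indices with $K/2\le j<K$ we have $F^*+c_j\le2F^*$. One of them has $\delta_j\le6F^*/\sqrt\ell\le\xi$.
\end{proof}

To prepare $\Psi_k$ we use uniform singular value amplification.

\begin{fact}[{\cite[Theorem~30 of the arXiv version]{GSLW}}]\label{fact:amp}
Let $P,Q$ be orthogonal projections, $\beta>1$ and $\zeta,\eta\in(0,1/2)$. There is an efficiently computable circuit, consisting of $O(\beta\zeta^{-1}\log(\beta/\eta))$ qubit gates and controlled reflections about $P$ and $Q$, followed by a measurement, with the following property. If $\|PQ\|\le(1-\zeta)/\beta$, its accepting Kraus operator on $\ran Q$ is within $\eta$ of $\beta PQ$ in operator norm.
\end{fact}

\noindent The accepting operator is $PQ$ times a fixed polynomial in $QPQ$. This is an algebraic identity in $P$ and $Q$, so the fact also holds in infinite dimension.

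\paragraph{The procedure.}
Choose $k\in\{4,\dots,L\}$ and $\lambda\in\{1/L,2/L,\dots,1\}$ uniformly. Postselect four fresh copies on $P_{[4]}$. Then, for $j=4,\dots,k-1$, append a fresh copy and set
\[
 b_j=\min\{1,\lambda+2c_j\},\qquad Q_j=\proj\psi\ \text{on copy }j+1 .
\]
If $b_j=1$, postselect on $P_{[j+1]}$. Otherwise apply Fact~\ref{fact:amp} to $P_{[j+1]}$ and $Q_j$, with $\beta=b_j^{-1/2}$ and $\zeta=c_j/2$. Abort at any rejection. We first analyze the \emph{ideal} procedure, in which all reflections are exact and the error $\eta$ is zero.

\begin{proposition}\label{prop:fastseed}
Let $0<\xi\le F^*/3$. With probability at least $\xi^C(F^*/\xi)^{-C/F^*}$, the ideal procedure outputs a core $\Psi_k$ with $k\ge4$ and deficit at most $\xi$.
\end{proposition}
\begin{proof}
With probability at least $L^{-2}$, the index $k$ is the one from Lemma~\ref{lem:post} and $F^*\le\lambda\le F^*+1/L$. Assume this. If $b_j<1$, then Corollary~\ref{cor:ceiling} gives
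\[
 \|P_{[j+1]}Q_j\|^2\le F^*+c_j\le b_j-c_j\le b_j(1-c_j/2)^2 .
\]
So Fact~\ref{fact:amp} applies at every step where it is used. The accepting branch is the vector $P_{[k]}\psi^{\otimes k}/\prod_{j=4}^{k-1}\sqrt{b_j}$. Since $b_j\le F^*+25/(j+1)$, its squared norm is at least
\[
 (F^*)^4\prod_{j=4}^{k-1}\frac{F^*}{F^*+25/(j+1)}\ge(F^*)^4(F^*/\xi)^{-C/F^*}.\qedhere
\]
\end{proof}

The required reflections can be implemented with no energy cutoff.

\begin{lemma}\label{lem:circuits}
Consider $J$ labeled copies with labels of dimension $J$, and let $0<\eta<1/2$. Each of the following can be implemented to error $\eta$, on all inputs, in time $\poly(n,J,1/\eta)$:
\begin{enumerate}
\item[(i)] the isometry~\eqref{eq:iso};
\item[(ii)] the controlled reflection about $P_S$, for $|S|\ge4$;
\item[(iii)] the controlled reflection about the symmetric subspace of any set of labeled copies.
\end{enumerate}
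The circuits for (ii) and (iii) act on the labels only through controlled swaps, and their error bounds hold for every label space. Given $O(\eta^{-2})$ fresh copies, (iii) simulates the controlled reflection about $\psi$ to error $O(\eta)$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:circuits}.

\subsection{Readout with Gaussian measurements}

We replace the covariant measurement by a learner for exactly Gaussian states.

\begin{fact}[{\cite[Theorem~5]{CMF}}]\label{fact:learner}
Let $g\in\cG$ have covariance $V$ with $\|V\|\le\bar E$. Gaussian measurements on $O(n^2/\eps^2+(n+\log\log\log\bar E)\log\log\bar E)$ copies yield, with probability at least $2/3$, a pure Gaussian state within trace distance $\eps$ of $g$.
\end{fact}

\noindent This learner applies Gaussian unitaries and heterodyne measurements, and computes empirical moments and Williamson decompositions. Its runtime is polynomial in $n$ and the number of copies. The next lemma, proved in Appendix~\ref{app:finetti}, lets us run it on part of a core.

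\begin{lemma}\label{lem:finetti}
Let a core of size $k$ be supported on $\ran P_S$, and let $\mu$ be the distribution of its readout. If $k-m\ge2n+2$, then the state of any $m$ of its systems is within trace distance $4\sqrt{n^2m/(k-m+1)}$ of $\int\proj g^{\otimes m}d\mu(g)$.
\end{lemma}

One difficulty remains. We assume an energy bound for only one optimal state, and other nearly optimal states may be far more squeezed. A little noise eliminates them. Let $u\sim\mathcal N(0,s^2I_{2n})$ with $s=\eps/(8\sqrt{2E})$, and set
\[
 \tilde\rho=\E_u\,D_u\rho D_u^\dagger,\qquad \tilde F(g)=\bra g\tilde\rho\ket g=\E_u\,F(D_u^\dagger g).
\]

\begin{lemma}\label{lem:noise}
Let $g\in\cG$ have covariance $V$. If $g$ has energy at most $E$, then $\tilde F(g)\ge F(g)-\eps/8$. If $\tilde F(g)\ge\eps/2$, then $\|V\|\le\bar E:=1024E/\eps^6$.
\end{lemma}
\begin{proof}
The trace distance between $g$ and $D_u^\dagger g$ is at most $(u^\top V^{-1}u/2)^{1/2}$. Its expectation is at most $s(\tr V/2)^{1/2}\le s\sqrt{2E}$, which proves the first claim.

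The state $\E_uD_u^\dagger\proj gD_u$ is Gaussian with covariance $V+2s^2I$. Its operator norm is at most the square root of its purity. Since $\det V=1$,
\[
 \tilde F(g)\le\det(I+2s^2V^{-1})^{-1/4}\le(2s^2\|V\|)^{-1/4}.
\]
Rearranging proves the second claim.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:time}
Let $0<\eps\le\tau\le1$ and $E\ge16$ be given. Suppose that $F^*\ge\tau$, and that $F^*$ is attained by a state of energy at most $E$. There is an algorithm which, with probability at least $0.99$, outputs $\hat g\in\cG$ with $1-F(\hat g)\le\opt+\eps$. It uses $(2\tau/\eps)^{O(1/\tau)}\poly(n,\log\log E)$ copies and time. For $\tau=\eps$, the assumption $F^*\ge\tau$ can be dropped.
\end{theorem}
\begin{proof}
Let $m$ be the number of copies in Fact~\ref{fact:learner} for accuracy $\eps/16$ and the bound $\bar E$ of Lemma~\ref{lem:noise}. Put $\xi=10^{-4}\eps$, $K=10^6n^2m$ and $M=\lceil CK/\eps\rceil$. A \emph{trial} proceeds as follows.
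\begin{enumerate}
\item Displace each copy by an independent $u$, obtaining copies of $\tilde\rho$, and attach labels by~\eqref{eq:iso}.
\item Seed a core by amplified postselection with parameter $\xi$.
\item Perform $M$ growth rounds. Abort if the core has size less than $K$.
\item Run Fact~\ref{fact:learner} on $m$ systems of the core, obtaining $g'$. Output $D_u^\dagger g'$ for a new sample $u$.
\end{enumerate}
Call a trial \emph{good} if its output has fidelity at least $F^*-\eps/2$ with $\rho$.

\emph{An ideal trial.} We apply the earlier results to $\tilde\rho$. By Lemma~\ref{lem:noise}, its optimal fidelity satisfies $\tilde F^*\ge F^*-\eps/8\ge\tau/2$. Condition on the event of Proposition~\ref{prop:fastseed}. The seed is supported on $\ran P_S$. Growth preserves this property, because $P_{Si}$ commutes with $P_S$.

By Proposition~\ref{prop:growth}, the core reaches size $K$ with probability at least $0.99$. By the same proposition and Markov's inequality, with probability at least $0.99$ a readout would return some $g$ with
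\[
 \tilde F(g)\ge\tilde F^*-\eps/16\ge\eps/2 .
\]
By Lemma~\ref{lem:noise}, such a $g$ satisfies the promise of Fact~\ref{fact:learner}. By Lemma~\ref{lem:finetti}, up to total variation distance $0.01$, step~4 runs the learner on $g^{\otimes m}$ for the readout $g$. So with probability at least $0.98\cdot\frac23-0.01>\frac12$,
\[
 \tilde F(g')\ge\tilde F^*-\eps/8\ge F^*-\eps/4 .
\]
The nonnegative variable $F^*-F(D_u^\dagger g')$ then has mean at most $\eps/4$ over $u$. It is at most $\eps/2$ with probability at least $1/2$.

An ideal trial is therefore good with probability at least $\frac14\xi^C(\tilde F^*/\xi)^{-C/\tilde F^*}$. The function $y\mapsto y^{-1}\log(y/\xi)$ decreases for $y\ge e\xi$, and $1/\eps\le(2\tau/\eps)^{1/\tau}$. So this probability is at least
\[
 p=(2\tau/\eps)^{-C'/\tau}
\]
for a universal constant $C'$.

\emph{Implementation.} Implement each amplification step and each reflection approximately, by Fact~\ref{fact:amp} and Lemma~\ref{lem:circuits}. A test $\{P_S,I-P_S\}$ uses one controlled reflection. At accuracy $\eta$ there are $\poly(L,M,\log(1/\eta))$ such operations, and their errors add. Hence some $\eta=1/\poly(L,M,1/p)$ keeps the probability of a good trial above $p/2$. The resulting circuit is admissible, so Lemma~\ref{lem:labels} transfers this bound from copies of a purification to the actual input. One trial costs $\poly(n,\log\log E,1/p)$ copies and time.

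\emph{Selection.} Run $\lceil20/p\rceil$ independent trials. Estimate the fidelity of each output with $\rho$ to within $\eps/4$, with total failure probability at most $0.005$. Return the output with the largest estimate, or the vacuum if every trial aborts. With probability at least $0.99$, some trial is good and all estimates are accurate. The returned state then has fidelity at least $F^*-\eps$.

Finally, if $F^*<\eps$ then every output is correct, which proves the last sentence of the theorem.
\end{proof}

\section{Lower bound on the number of copies}

\begin{theorem}\label{thm:lower}
For all sufficiently small $\eps$, every measurement with the guarantee of Theorem~\ref{thm:main} uses $\Omega(n^2/\eps+1/\eps^2)$ copies.
\end{theorem}
\begin{proof}
If $\rho$ is a pure Gaussian state, the output is within trace distance $\sqrt\eps$ of $\rho$. Learning a pure $n$-mode Gaussian state to trace distance $\eps'$ with probability $0.99$ requires $\Omega(n^2/\eps'^2)$ copies~\cite[Theorem~5.2]{CFG}. This gives the first term.

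For the second, take coherent states $g_0,g_1$ with $|\langle g_0|g_1\rangle|\le\eps$, and let
\[
 \rho_\pm=(\tfrac12\pm2\eps)\proj{g_0}+(\tfrac12\mp2\eps)\proj{g_1}.
\]
Both states have $F^*\ge\frac12+2\eps$. An output that is correct for both would have fidelity at least $\frac12+\eps$ with $(\rho_++\rho_-)/2$. But this operator has norm at most $\frac12+\frac\eps2$. So the learner distinguishes $\rho_+$ from $\rho_-$ with probability $0.99$. A copy of $\rho_\pm$ can be prepared from one toss of a coin with heads probability $\frac12\pm2\eps$, and distinguishing these coins takes $\Omega(1/\eps^2)$ tosses.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACCLM} A.~Arulandu, S.~Chen, Z.~Chen, J.~Li, E.~Ma. Finding Gaussian structure in bosonic states. arXiv:2610.06810, 2026.
\bibitem{AH} K.~Atkinson, W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
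\bibitem{BBK} A.~Bakshi et al. Learning the closest product state. STOC 2025.
\bibitem{BHN} Z.~Bao, J.~Helsen, T.~Nguyen. Fully tolerant product state testing and closest product state learning. arXiv:2610.01979, 2026.
\bibitem{BT} S.~Beigi, M.~Tomamichel. Lower bounds on error exponents via a new quantum decoder. \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{BMEM} L.~Bittel, F.~A.~Mele, J.~Eisert, A.~A.~Mele. Energy-independent tomography of Gaussian states. Preprint, 2025.
\bibitem{BCWW} J.~Bri\"et, D.~Castro-Silva, M.~Walter, F.~Witteveen. Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794, 2026.
\bibitem{CL} N.~Cesa-Bianchi, G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CFG} Senrui Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A.~Mele, M.~Walter, F.~Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847, 2026.
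\bibitem{CMF} Senrui Chen, F.~A.~Mele, M.~Fanizza, A.~Li, Z.~Mann, H.-Y.~Huang, Y.~Chen, J.~Preskill. What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136, 2026.
\bibitem{CGYZ} Sitan Chen, W.~Gong, Q.~Ye, Z.~Zhang. The log log jam in Gaussian state tomography. arXiv:2607.12983, 2026.
\bibitem{COPW} Sitan Chen, R.~O'Donnell, A.~Pelecanos, J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem{CFL} A.~M.~Childs, H.~Fu, D.~Leung, Z.~Li, M.~Ozols, V.~Vyas. Streaming quantum state purification. arXiv:2309.16387, 2023.
\bibitem{CKMR} M.~Christandl, R.~K\"onig, G.~Mitchison, R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Comm. Math. Phys.} 273, 2007.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low, N.~Wiebe. Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.
\bibitem{GWM} F.~Girardi et al. Is it Gaussian? Testing bosonic quantum states. Preprint, 2025.
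\bibitem{IOP} V.~Iyer, B.~O'Gorman, O.~Parekh, K.~Thompson, A.~Zhao. Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113, 2026.
\bibitem{JLS} Z.~Ji, Y.-K.~Liu, F.~Song. Pseudorandom quantum states. CRYPTO 2018.
\bibitem{LPS} A.~Lubotzky, R.~Phillips, P.~Sarnak. Hecke operators and distributing points on the sphere I. \emph{Comm. Pure Appl. Math.} 39, 1986.
\bibitem{Mas} D.~K.~Maslen. The eigenvalues of Kac's master equation. \emph{Math. Z.} 243, 2003.
\bibitem{Mui} R.~J.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang, J.~Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
\bibitem{TWZ} E.~Tang, J.~Wright, M.~Zhandry. Conjugate queries can help. Preprint, 2025.
\bibitem{YPH} M.~Yaghubi Rad et al. Testing quantum Gaussianity with constant sample complexity. arXiv:2609.40270, 2026.
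\end{thebibliography}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:res}}\label{app:res}

For $x_1,\dots,x_k\in\R^n$, put $y=k^{-1/2}\sum_ix_i$ and $W=\sum_ix_ix_i^\top-yy^\top$. An orthogonal change of the copy coordinates gives variables $(y,z)$ with $z\in\R^{(k-1)\times n}$ and $W=z^\top z$. The group $O_{[k]}\cong O(k-1)$ fixes $y$ and acts on $z$ from the left. So $\ran\Pi_{[k]}$ consists of the square-integrable functions $f(y,W)$.

Let $\nu=(k-n-2)/2$, which exceeds $(n-1)/2$, and let $\Gamma_n$ be the multivariate gamma function. We use two standard formulas~\cite[Chapter~2]{Mui}. First, Lebesgue measure in $z$ pushes forward to $\alpha(\det W)^\nu dW$ on $W\succ0$, where $\alpha=\pi^{n(k-1)/2}/\Gamma_n(\frac{k-1}2)$. Second,
\begin{equation}\label{eq:wishart}
 \int_{Y\succ0}(\det Y)^{\nu-(n+1)/2}e^{-\tr YW}dY=\Gamma_n(\nu)(\det W)^{-\nu}.
\end{equation}

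Set $H=\tr YW+(y-\sqrt kq)^\top Y(y-\sqrt kq)$. By~\eqref{eq:gauss},
\[
 \langle g^{\otimes k},f\rangle=\alpha\det(Y/\pi)^{k/4}\int f\,(\det W)^\nu e^{-H/2}\,e^{-\mathrm i\tr X(W+yy^\top)-\mathrm i\sqrt k\,p^\top y}\,dy\,dW .
\]
As a function of $(X,p)$, this is a Fourier transform in the variables $(W+yy^\top,y)$. That change of variables has Jacobian one. By Plancherel's theorem,
\[
 \int|\langle g^{\otimes k},f\rangle|^2dX\,dp=C_nk^{-n/2}\alpha^2\det(Y/\pi)^{k/2}\int|f|^2(\det W)^{2\nu}e^{-H}dy\,dW,
\]
where $C_n$ depends only on $n$. Integrating over $q$ replaces $e^{-H}$ by $k^{-n/2}\det(Y/\pi)^{-1/2}e^{-\tr YW}$. Including the density of $dg$, the exponent of $\det Y$ is now $\frac{k-1}2-n-1=\nu-\frac{n+1}2$. Applying~\eqref{eq:wishart} gives
\[
 \int|\langle g^{\otimes k},f\rangle|^2dg=\frac{\|f\|^2}{d_k},\qquad d_k=\frac{k^n\,\Gamma_n(\frac{k-1}2)}{C_n\,\Gamma_n(\frac{k-n-2}2)}.
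\]
Every $g^{\otimes k}$ lies in $\ran\Pi_{[k]}$, so this proves the resolution of the identity.

Taking $f$ to be the vacuum gives $1/d_k=\int|\langle g|0\rangle|^{2k}dg$, so $d_k$ is nondecreasing in $k$. We have $\Gamma_n(s+1)/\Gamma_n(s)=\prod_{j<n}(s-j/2)$ and $k-n\ge(k+2)/2$. Hence
\[
 1\ge r_k\ge\frac{d_k}{d_{k+2}}=\Bigl(1-\frac2{k+2}\Bigr)^n\prod_{j=0}^{n-1}\Bigl(1-\frac{n+1}{k-1-j}\Bigr)\ge1-\frac{2n(n+2)}{k+2}\ge1-\frac{6n^2}{k+1}.
\]
For $k\le2n+1$ the bound holds because $6n^2\ge k+1$.\qed

\subsection{Proof of Lemma~\ref{lem:circuits}}\label{app:circuits}

\emph{The isometry.} Prepare the uniform superposition over $[1]\times\dots\times[J]$. The Lehmer code is a bijection from this set to $\mathfrak S_J$, efficiently computable in both directions. So we can convert this state reversibly to $J!^{-1/2}\sum_\pi\pi_\cL\ket{1,\dots,J}$. From the labels, compute a sequence of transpositions with product $\pi$, apply it to the systems by controlled swaps, and uncompute it.

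\emph{From averages to reflections.} Let $P$ be a projection. Suppose that $B=\E_\omega U_\omega$ is an average of unitaries over uniform bit strings $\omega$, with $\|B-P\|\le\eta^2/8$. Let $\ket+$ be the uniform superposition over $\omega$, and set
\[
 U=\sum_\omega\proj\omega\otimes U_\omega,\qquad R=U^\dagger(2\proj+-I)U .
\]
Then $\bra+R\ket+=2B^\dagger B-I$ is within $\eta^2/2$ of the unitary $2P-I$. It follows that
\[
 \|R(\ket+\otimes v)-\ket+\otimes(2P-I)v\|\le\eta\|v\| .
\]
Controlling the middle factor of $R$ gives the controlled version.

A uniform permutation is a product of independent random transpositions, some of which may be trivial. Uniform choices from finite sets can be made from bits with exponentially small error. This proves (iii). It also reduces (ii) to approximating $\Pi_S$ by an average of short circuits.

\emph{Approximating $\Pi_S$.} Let $d=|S|-1\ge3$, and fix an orthonormal basis of $\mathbf 1^\perp\cong\R^d$. For $A\subseteq[d]$, let $\Lambda_A$ project onto the vectors invariant under the special orthogonal group of the coordinates in $A$. Put $\Lambda=\Lambda_{[d]}$. We use two spectral gaps, each of which holds in every unitary representation of its group.
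\begin{itemize}
\item Kac's walk on $SO(d)$ has gap at least $1/(2d)$~\cite{Mas}. That is, $\E_{i<j}(I-\Lambda_{\{i,j\}})\succeq(I-\Lambda)/(2d)$.
\item In $SO(3)$, the average of the six rotations by $\pm\arccos(-3/5)$ about the coordinate axes has norm at most $\sqrt5/3<3/4$ on each nontrivial irreducible representation~\cite{LPS}.
\end{itemize}
Choose a uniform triple $A\subseteq[d]$ and one of its six rotations, and let $W$ be the average of the resulting unitaries. It is self-adjoint. Since $\Lambda_A\preceq\Lambda_{\{i,j\}}$ for $i,j\in A$,
\[
 I-W\succeq\tfrac14\E_A(I-\Lambda_A)\succeq\frac{I-\Lambda}{8d}.
\]
Hence $\|(\frac{I+W}2)^b-\Lambda\|\le e^{-b/(16d)}$ for every integer $b\ge1$.

A transposition $T_\cH$ of two systems has determinant $-1$ on $\mathbf 1^\perp$, so $\Pi_S=\frac12(I+T_\cH)\Lambda$. Thus $\Pi_S$ is approximated to the required accuracy by an average of words of length $O(d\log(1/\eta))$. The letters come from an alphabet of size $O(d^3)$, and each is a product of $O(nd^2)$ two-mode passive unitaries. This proves (ii).

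\emph{Reflecting about $\psi$.} We follow~\cite{JLS}. Append $b$ fresh copies to the target copy, and reflect about the symmetric subspace of all $b+1$. This fixes $\psi^{\otimes(b+1)}$. For $v\perp\psi$, the symmetric component of $v\otimes\psi^{\otimes b}$ has norm $\|v\|/\sqrt{b+1}$. So the result differs from the reflection about $\psi$ by at most $2/\sqrt{b+1}$ in operator norm.\qed

\subsection{Proof of Lemma~\ref{lem:finetti}}\label{app:finetti}

We adapt the argument of~\cite{CKMR}. Let $\sigma$ be the state of the $k$ systems and $\sigma_m$ its marginal on the chosen $m$. Contracting the other systems with $g$, define
\[
 \sigma_g=d_{k-m}\bra{g^{\otimes(k-m)}}\sigma\ket{g^{\otimes(k-m)}}\succeq0,\qquad G=\proj g^{\otimes m},\qquad \theta=1-\frac{d_{k-m}}{d_k}.
\]
Since $\sigma$ is supported on $\ran\Pi_S$, Lemma~\ref{lem:res} gives
\[
 \int\sigma_g\,dg=\sigma_m,\qquad\int G\sigma_gG\,dg=(1-\theta)\int G\,d\mu(g).
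\]
In particular $\int\tr[(I-G)\sigma_g]\,dg=\theta$. The gentle measurement inequality states that
\[
 \|\sigma_g-G\sigma_gG\|_1\le2\sqrt{\tr\sigma_g\cdot\tr[(I-G)\sigma_g]}.
\]
Integrating and applying Cauchy--Schwarz, we get $\|\sigma_m-\int G\,d\mu\|_1\le2\sqrt\theta+\theta\le3\sqrt\theta$. Finally,
\[
 \theta\le\sum_{j=k-m}^{k-1}(1-r_j)\le\frac{6n^2m}{k-m+1},
\]
and the claim follows because $\frac32\sqrt6<4$.\qed

\end{document}
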